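\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\np}{\mathrm{NP}}

\begin{document}
\title{Polylogarithmic Instability in the Timed Seeding\\ of Rival Opinions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the network influence game of Johnson, George, and D'Souza when each player chooses both where and when to plant a single seed, subject to its own release date. We construct weighted directed networks on $n$ nodes in which every pure strategy profile lets some player multiply its utility by $\Omega((\log n/\log\log n)^{1/8})$. The construction rests on a problem about voters who rank priced sites. Sites must be opened so that every open site attracts at least its price, and no closed site would attract more than $\rho$ times its price. This is approximately stable matching with lower quotas and no upper quotas. We show that the best factor $\rho$ that can be guaranteed with $N$ voters is polylogarithmic: it lies between $\Omega((\log N/\log\log N)^{1/4})$ and $O(\log^2 N)$. For every fixed $0<\delta<1/4$, it is $\np$-hard to distinguish factor $1$ from factor $(\log N)^{1/4-\delta}$. These lower bounds use many different prices or release dates. At equal prices we show that no factor below $3$ suffices, which improves the bound of $8/3$ known for stable menus of public goods. No factor below $3$ suffices in the original, simultaneous seeding game either.
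\end{abstract}

\section{Introduction}
\label{sec:intro}
A campaign that wants to move public opinion must decide whom to persuade first and when to start. Influence maximization \cite{Kempe} treats the first decision for a single campaign. Its competitive versions \cite{Alon,Bharathi,Goyal} ask whether several campaigns can settle on choices that none of them wishes to revise.

Johnson, George, and D'Souza \cite{JGD} posed this question for opinions that spread by DeGroot averaging \cite{DeGroot}. In their \emph{network influence game} (NIG), a player earns its average share of the nodes' opinions after $T$ steps. They exhibit games without a pure Nash equilibrium, ask what guarantees an equilibrium before consensus, and propose letting players choose the time of a seed. An example without an exact equilibrium does not say how large the incentive to move must be. If every game had a profile from which no player could gain more than a small constant factor, then pure strategies would remain a reasonable prediction.

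We show that with timing there is no such constant. If single-seed players become available at different dates, the unavoidable gain from deviating can grow as a power of $\log n$. We derive this from a static model in which voters rank sites and each site has a price. With equal prices, this is the stable menu problem of Fish, Gonczarowski, and Hart \cite{FGH}. With general prices, it is college admissions with lower quotas \cite{Biro} and no upper quotas. Our main result determines the order of growth of the best approximation factor in the general model, up to the exponent: with $N$ voters it is $(\log N)^{\Theta(1)}$. For equal prices, and for the original simultaneous game, we prove a lower bound of $3$. We do not settle whether a constant suffices in those two cases.

Section~\ref{sec:model} defines the game and the static model. Section~\ref{sec:stable} proves the bounds for the static model, and Section~\ref{sec:nash} transfers the lower bounds to opinion dynamics. Section~\ref{sec:comp} gives the hardness result. Section~\ref{sec:con} compares our results with earlier work and lists what remains open.

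\section{Model}
\label{sec:model}
A \emph{timed NIG} has $m$ players, a horizon $T\ge1$, and a strongly connected weighted digraph $G=(V,E)$ on $n$ nodes. Loops are allowed, and the weights entering each node sum to one. Player $i$ has a \emph{release date} $r_i\in\{0,\dots,T-1\}$. Its strategy $s_i$ is either to abstain or to choose a pair $(v,\tau)$ with $v\in V$ and $r_i\le\tau<T$. Every node is available to every player.

Each node $v$ holds an opinion vector $\x^v$ with one entry per player. Initially $\x^v=\varepsilon\one$, where $0<\varepsilon<1/m$. The seed opinion $\y^i$ of player $i$ is the $i$th unit vector. At each time $t=0,\dots,T-1$, every node that some players chose for time $t$ first has its vector replaced by the average of their seed opinions. All nodes then update by
\[
\x^v(t+1)=(1-\alpha)\,\x^v(t)+\alpha\sum_{(u,v)\in E}w(u,v)\,\x^u(t),
\]
where $0<\alpha<1$ is a parameter of the game. The utility of player $i$ is
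\[
\pi_i(s)=\frac1n\sum_{v\in V}\frac{x^v_i(T)}{|\x^v(T)|_1}.
\]
When $T=1$, all seeds are planted at time $0$, and this is the NIG of \cite{JGD} with unit budgets.

For $\rho\ge1$, a pure profile $s$ is a \emph{$\rho$-equilibrium} if $\pi_i(s_i',s_{-i})\le\rho\,\pi_i(s)$ for every player $i$ and every strategy $s_i'$.

\subsection{Demand}
\label{sec:model:demand}
A \emph{market} consists of finitely many \emph{sites} and $N$ \emph{voters}. Each site $g$ has a price $\kappa_g>0$, and each voter has an ordered list of some of the sites. Given a set $W$ of \emph{open} sites, the \emph{demand} $D(g,W)$ is the number of voters who list $g$ and list no open site before it. If $g$ is open, these voters are its \emph{users}, and each voter uses at most one site. If $g$ is closed, they are the voters it would attract by opening.

The set $W$ is \emph{$\rho$-stable} if
\[
D(g,W)\ge\kappa_g\quad\text{for all }g\in W,
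\qquad
D(g,W)\le\rho\,\kappa_g\quad\text{for all }g\notin W.
\]
When every price equals an integer $t$, this is a $(t,\lfloor\rho t\rfloor+1)$-stable menu in the sense of \cite{FGH}. In the language of \cite{Biro}, sites are colleges and prices are lower quotas, and a coalition blocks with a closed college only if it exceeds $\rho$ times that college's quota.

\section{On the Existence of Approximately Stable Sets}
\label{sec:stable}
Let $\rho^*(N)$ be the infimum of the factors $\rho\ge 1$ for which every market with at most $N$ voters has a $\rho$-stable set. We first bound $\rho^*(N)$ from both sides and then turn to equal prices.

\subsection{The General Case}
\label{sec:stable:general}
The upper bound uses a theorem of Jiang, Munagala, and Wang \cite[Theorem~1]{JMW}. Write $\kappa(S)=\sum_{g\in S}\kappa_g$. For voters who compare sets by their best listed site, their theorem gives the following. \emph{For every nonempty set $Y$ of voters and every $K>0$, there is a set $S$ with $\kappa(S)\le K$ such that, for each $g\notin S$, fewer than $32\kappa_g|Y|/K$ voters of $Y$ are counted in $D(g,S)$.}

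\begin{proposition}
\label{prop:upper}
Every market with $N\ge1$ voters has a $64(\lfloor\log_2N\rfloor+1)^2$-stable set.
\end{proposition}

\begin{proof}
Let $J=\lfloor\log_2N\rfloor+1$ and $c=64J$. For $0\le j\le J$, let $R_j(W)$ be the least number of voters whose deletion leaves $D(g,W)\le jc\kappa_g$ for every $g\notin W$. Opening more sites never increases $R_j$. Choose $W$ to minimize
\[
\kappa(W)+\frac1J\sum_{j=1}^JR_j(W).
\]

Let $g\in W$. If we close $g$ and delete its users, then $g$ has no demand and no other demand increases. Hence $R_j(W\setminus\{g\})\le R_j(W)+D(g,W)$ for all $j$. Minimality gives $D(g,W)\ge\kappa_g$.

Now let $j<J$, and let $Y$ be a set of voters attaining $R_j(W)$. Take $S$ from the theorem above with $K=32|Y|/c$, or take $S=\emptyset$ if $Y$ is empty. For $g\notin W\cup S$, the voters outside $Y$ contribute at most $jc\kappa_g$ to $D(g,W\cup S)$, and those in $Y$ contribute at most $c\kappa_g$. Thus $R_{j+1}(W\cup S)=0$. Minimality gives
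\[
R_{j+1}(W)/J\le\kappa(S)\le 32R_j(W)/c,
\]
that is, $R_{j+1}(W)\le R_j(W)/2$. Therefore $R_J(W)\le N/2^J<1$. So $R_J(W)=0$, and $W$ is $Jc$-stable.
\end{proof}

Our main result is that a power of the logarithm cannot be avoided.

\begin{proposition}
\label{prop:lower}
For every integer $\rho\ge2$, there is a market with no $\rho$-stable set. Its prices are integers that are at least $4$. The number of voters, the number of sites, and the largest price are all at most $2^{O(\rho^4\log\rho)}$.
\end{proposition}

The construction uses one gadget repeatedly. To make a site $c$ a \emph{switch of size $\mu$}, give it price $4\rho\mu$ and add a site $\bar c$ of price $2\mu$, called its \emph{keeper}. Add $3\rho\mu$ voters, called \emph{guards}, with list $(c,\bar c)$. At most $\mu$ further voters, called the \emph{captives} of $c$, have lists that begin with $\bar c$. No one else lists $\bar c$. Let $X(c)=D(c,W)-3\rho\mu$ be the demand for $c$ from voters other than its guards.

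\begin{lemma}
\label{lem:switch}
Let $W$ be $\rho$-stable and let $c$ be a switch of size $\mu$. If $c$ is open, then $\bar c$ is closed and $X(c)\ge\rho\mu$. If $c$ is closed, then $\bar c$ is open and $X(c)\le4\rho^2\mu$.
\end{lemma}

\begin{proof}
If $c$ is open, then $D(\bar c,W)\le\mu<\kappa_{\bar c}$. If $c$ is closed, then $D(\bar c,W)\ge3\rho\mu>\rho\kappa_{\bar c}$. The bounds on $X(c)$ follow from the stability conditions for $c$.
\end{proof}

Opening a switch therefore releases its captives to the rest of their lists. We arrange for populations of sizes $1,2,4,\dots,2^J$ each to place one unit of demand on the same sites. Serving one population takes many sites. The captives released by those sites force a larger switch to open, and this releases new populations of that size and of every smaller size.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $J=128\rho^4$ and $\mu_0=16\rho^2$. Take a complete rooted tree of height $J$ in which each internal vertex has $9\rho$ children, ordered from left to right. Write $h(u)$ for the height of $u$, so that leaves have height $0$. The \emph{spine} of $u$ is the path from $u$ to a leaf that always takes the leftmost child. The spines of the root and of the vertices that have a left sibling partition the tree. Every vertex counts as lying below itself. The market consists of the following parts, together with the keepers and guards of all switches.

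\begin{itemize}
\item \emph{Triggers.} Each vertex $u$ other than the root has a switch $e_u$ of size $2^{h(u)+1}$.

\item \emph{Workers.} For each leaf $\lambda$ and each $0\le i<2^J$ there is a switch $z(\lambda,i)$ of size $\mu_0$. It has exactly $\mu_0$ captives, called \emph{messengers}. After the keeper, they list the triggers on the path from the root to $\lambda$, from highest to lowest.

\item \emph{Fans.} Each vertex $u$ has voters $f(u,j)$ for $0\le j<2^{h(u)}$. The fan $f(u,j)$ lists, in any order, the workers $z(\lambda,i)$ with $\lambda$ below $u$ and $i\equiv j\pmod{2^{h(u)}}$. If $u'$ is the sibling immediately to the right of $u$, then the $2^{h(u)+1}-1$ fans on the spine of $u'$ are the captives of $e_u$, so $\bar e_u$ is put at the front of their lists. The fans on the spine of the root are not captives.
\end{itemize}
There are $(18\rho)^J$ workers, and the stated bounds on size and prices follow.

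Suppose that $W$ is $\rho$-stable. Call a fan \emph{free} if it lists no open keeper. Let $\omega(u)$ be the number of open workers at leaves below $u$. By Lemma~\ref{lem:switch}, a messenger's keeper is closed exactly when its worker is open. Hence, for every $u$ other than the root,
\begin{equation}
\label{eq:messengers}
X(e_u)\le\mu_0\,\omega(u),\quad\text{with equality if no proper ancestor of $u$ has an open trigger.}
\end{equation}

\emph{Step 1: few workers are open.} Let $\omega$ be the total number of open workers. Each messenger uses at most one trigger, and an open trigger $e_u$ is used by at least $\rho2^{h(u)+1}$ messengers. The number of free fans is therefore at most
\[
2^{J+1}+\sum_{e_u\in W}2^{h(u)+1}\le2^{J+1}+\mu_0\omega/\rho .
\]
Each open worker is used by at least $\rho\mu_0$ free fans. Thus $(\rho-1/\rho)\mu_0\omega\le2^{J+1}$, which gives $\omega\le2^{J-1}$.

\emph{Step 2: a path of free fans.} Call $u$ \emph{live} if all fans on its spine are free and neither $u$ nor any ancestor of $u$ has an open trigger. The root is live. Every live vertex satisfies
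\begin{equation}
\label{eq:light}
\omega(u)\le2^{h(u)-1}.
\end{equation}
For the root this is Step~1. For any other live vertex, \eqref{eq:messengers} and Lemma~\ref{lem:switch} give $\mu_0\omega(u)=X(e_u)\le4\rho^22^{h(u)+1}$, which is \eqref{eq:light}.

Let $u$ be live with height $h\ge1$. If all its children had open triggers, then \eqref{eq:messengers} and Lemma~\ref{lem:switch} would give
\[
\mu_0\,\omega(u)\ge9\rho\cdot\rho2^h>\mu_02^{h-1},
\]
contradicting \eqref{eq:light}. Let $u'$ be the leftmost child whose trigger is closed. If $u'$ is the first child, its spine is contained in the spine of $u$. Otherwise the sibling immediately to its left has an open trigger, which frees the fans on the spine of $u'$. In both cases $u'$ is live. So there is a path of live vertices $u_J,\dots,u_0$ from the root to a leaf $\lambda=u_0$.

\emph{Step 3: a closed worker with too much demand.} All $2^h$ fans of $u_h$ are free. Each open worker below $u_h$ is listed by exactly one of them, and they list no other open worker. By \eqref{eq:light}, at least half of them list no open site. For $i$ uniform in $\{0,\dots,2^J-1\}$, the fan $f(u_h,\,i\bmod2^h)$ is therefore counted in $X(z(\lambda,i))$ with probability at least $1/2$. Summing over $h=0,\dots,J$, we find an $i$ with
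\[
X(z(\lambda,i))\ge\frac{J+1}{2}>64\rho^4=4\rho^2\mu_0 .
\]
But \eqref{eq:light} gives $\omega(\lambda)=0$, so $z(\lambda,i)$ is closed. This contradicts Lemma~\ref{lem:switch}.
\end{proof}

Propositions~\ref{prop:upper} and~\ref{prop:lower} together give the order of growth.

\begin{corollary}
\label{cor:order}
$\rho^*(N)=\Omega\big((\log N/\log\log N)^{1/4}\big)$ and $\rho^*(N)=O(\log^2N)$.
\end{corollary}

\subsection{At Equal Prices}
\label{sec:stable:equal}
The switch above needs a keeper that is cheaper than the switch, and the triggers need many different prices. At equal prices we replace the keeper by a Condorcet cycle. We replace the tree by a digraph of Anbalagan, Huang, Lovett, Norin, Vetta, and Wu \cite[Theorem~4.4]{Anbalagan}, whose construction builds on work of Haight \cite{Haight}. \emph{For every positive integer $K$, there is a finite digraph with no directed cycle of length at most $K$ in which, for every set $C$ of at most $K$ vertices, some vertex has an arc to every member of $C$.}

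\begin{proposition}
\label{prop:equal}
For every $1\le\rho<3$, there is a market in which all sites have the same integer price and no set is $\rho$-stable.
\end{proposition}

\begin{proof}
We use price $1$ and groups of voters of rational mass. Multiplying by a common denominator gives the required market. Choose an integer $k\ge3$ such that $\delta=1/k$ satisfies $(1-\delta)(3-4\delta)>\rho$. Choose an integer $H$ with $\sum_{i=1}^H1/i>3k^2$, and put $b=3(H+1)$ and $K=kb$. The vertices of the digraph above are sites, which we call \emph{controllers}. A \emph{base} population of mass $b$ is divided equally among all orderings of the controllers.

Each controller $c$ has $k$ private sites $d_0,\dots,d_{k-1}$ and three populations of its own.
\begin{itemize}
\item \emph{Locals}, of mass $2-2\delta$, are divided equally among the $k$ cyclic lists $(d_j,d_{j+1},\dots,d_{j-1})$.
\item \emph{Guards}, of mass $1-2\delta$, are divided in the same way but list $c$ first.
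\item \emph{Captives} form $k$ groups of mass $\delta^2$. Group $j$ lists all private sites of $c$ except $d_j$, followed by all controllers that have an arc to $c$. Each group is divided equally among the orderings of those controllers.
\end{itemize}

Suppose that $W$ is $\rho$-stable, and let $c$ be a closed controller. The site $d_{j-1}$ precedes $d_j$ in all but one of the cyclic lists. If the open private sites of $c$ were contained in $\{d_j\}$, then $d_{j-1}$ would have demand at least $(1-\delta)(3-4\delta)>\rho$. So at least two private sites are open, and every captive of $c$ uses one of them.

Now let $c$ be an open controller. Its private sites can be used only by its locals and captives, of total mass $2-\delta$. At most one of these sites is open, so some captive group of $c$ lists no open private site.

Let $C$ be the set of open controllers. Each needs users of mass at least $2\delta$ besides its guards. These users come from the base population or are captives of members of $C$. Hence $2\delta|C|\le b+\delta|C|$, so $|C|\le K$. Some controller $z$ therefore has an arc to every member of $C$, and $z$ is closed because the digraph has no loops. The base population contributes $b/(|C|+1)$ to $D(z,W)$. Since $D(z,W)<3$, we have $|C|>H$.

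The set $C$ induces an acyclic digraph. Order it as $c_1,c_2,\dots$ so that all arcs within $C$ go forward. Some captive group of $c_i$ lists $z$, no open private site, and at most $i-1$ open controllers. It contributes at least $\delta^2/i$ to the demand for $z$. Thus $D(z,W)\ge\delta^2\sum_{i=1}^H1/i>3$, a contradiction.
\end{proof}

\section{On the Existence of Approximate Pure Nash Equilibrium}
\label{sec:nash}
The seeding game has neither prices nor ranked lists. We produce lists from edge weights. We produce prices from timing: an expensive site is placed far from its audience, so that only early players can profit from it, and early players are given more valuable alternatives.

\subsection{From Markets to Networks}
Start with a market that has $N$ voters. Add sites called \emph{reservoirs}, each with new voters who list only that site, and let $N'$ be the total number of voters. Give every site $g$ a \emph{delay} $q(g)\in\{1,\dots,T\}$, and take $m\ge N$ players.

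Each site is a node with a loop of weight one. A voter with list $(g_1,\dots,g_k)$ has a private \emph{cell} of nodes, consisting of:
\begin{itemize}
\item an idle node with a loop of weight one;
\item for each $j$, a path from $g_j$ through $q(g_j)-1$ new nodes, with edges of weight one;
\item $Z$ \emph{audience} nodes, each of which receives weight $\eta^j$ from the end of the $j$th path and its remaining weight from the idle node.
\end{itemize}
If $q(g_j)=1$, the end of the path is $g_j$ itself. Site nodes belong to no cell. Let $Z$ be twice the total number of nodes that are not audience nodes. Let $\ell$ be the length of the longest list, take $0<\eta<1/2$ small, and put $\varepsilon=\eta^{\ell+1}$.

We analyze this network with $\alpha=1$ and without requiring strong connectivity. This is enough. Opinion vectors have norm at least $m\varepsilon$, so utilities are continuous in $\alpha$ and in the weights. The absence of a $\rho$-equilibrium is witnessed by finitely many strict inequalities. It therefore persists when we take $\alpha$ slightly below one and move a sufficiently small fraction of each node's incoming weight onto a directed cycle through all nodes.

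The \emph{deadline} of a site $g$ is $T-q(g)$. If $g$ is seeded by its deadline, its \emph{owners} are the players who seed it at the latest such time. Otherwise $g$ is unowned. Let $W$ be the set of owned sites. We measure utility in voters by writing $P_i=n\pi_i/Z$.

\begin{lemma}
\label{lem:network}
If $\eta$ is small enough, the following hold in every profile.
\begin{enumerate}
\item[(a)] If $i$ is one of $k$ owners of $g$, and $g$ is the first owned site on the lists of $d$ voters with unseeded cells, then $P_i\ge d/k-1$.
\item[(b)] If all reservoirs are owned and $i$ owns no site, then $P_i\le3$.
\item[(c)] If all reservoirs are owned, no cell is seeded, and $i$ is one of $k$ owners of $g$, then $P_i\le D(g,W)/k+2$.
\item[(d)] $\sum_iP_i\le N'+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The audience of one voter contributes $1$ to $\sum_iP_i$, and all other nodes together contribute $1/2$. This gives (d).

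At time $T$, all audience nodes of a voter hold the same vector, a convex combination of $\varepsilon\one$ and seed opinions. The seed of player $i$ appears in it only if $i$ owns a site on the voter's list or has seeded the voter's cell. A player whose seed does not appear has share at most $1/m$. If the list contains an owned site, then the end of that site's path holds an average of seed opinions at time $T-1$. Seeds then have total weight at least $\eta^\ell$, so a player whose seed does not appear has share at most $\varepsilon/\eta^\ell=\eta$.

If the cell is unseeded and $g_j$ is the first owned site on the list, then the owners of $g_j$ split the weight $\eta^j$ equally. All other terms have total norm $O(\eta^{j+1})$. As $\eta\to0$, the shares therefore tend to an equal split among these owners.

There are finitely many profiles and voters, so we may choose $\eta$ to make the sum of all these vanishing errors at most $1/2$ for every player and profile. This gives (a). If all reservoirs are owned, at most $N$ voters list no owned site. A player gets at most $N/m\le1$ from those among them whose cells it has not seeded. This gives (c). It also gives (b), since a player seeds at most one cell.
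\end{proof}

\subsection{With Release Dates}

\begin{proposition}
\label{prop:timed}
For every integer $\rho\ge2$, there is a timed NIG with $n\le2^{O(\rho^8\log\rho)}$ nodes and horizon $T=O(\log n)$ that has no $\rho$-equilibrium. In particular, for infinitely many $n$, some timed NIG on $n$ nodes requires a factor $\Omega((\log n/\log\log n)^{1/8})$.
\end{proposition}

\begin{proof}
Take the market of Proposition~\ref{prop:lower} that has no $96\rho^2$-stable set, and let $N$ be its number of voters. Round each value $4\rho\kappa_g$ up to a power of $4$. Let $p_1<\dots<p_T$ be the distinct results, and give $g$ delay $q$ if its rounded value is $p_q$. Then
\begin{equation}
\label{eq:round}
16\rho\le4\rho\kappa_g\le p_{q(g)}<16\rho\kappa_g .
\end{equation}
Put $R=6\rho Np_T$. For each $q$, add a reservoir $o_q$ with delay $q$ and $2R\sqrt{p_q}$ voters. \emph{Cohort} $q$ consists of $m_q=R/\sqrt{p_q}\ge N+1$ players with release date $T-q$. They can own only sites of delay at most $q$.

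The numbers $\sqrt{p_q}$ are distinct powers of $2$. Hence cohorts $q,\dots,T$ together have at most $2m_q$ players, and $m\le R/2$. Likewise, reservoirs $o_1,\dots,o_q$ together have at most $4R\sqrt{p_q}$ voters. The size of the network is polynomial in $\rho$, $N$, $p_T$, and the number of sites, and $T\le\log_4p_T\le\log_4n$. This gives the stated bounds.

Suppose that $s$ is a $\rho$-equilibrium. All references to (a)--(d) are to Lemma~\ref{lem:network}.

\emph{Every reservoir is owned.} By (d), some player of cohort $T$ has
\[
P_i\le(4R\sqrt{p_T}+N+1)/m_T\le5p_T .
\]
If $o_q$ were unowned, this player could become its only owner. By (a), it would then get at least $2R\sqrt{p_q}-m-1\ge R>5\rho p_T$, which is impossible.

\emph{Every player owns a site.} A player of cohort $q$ can seed $o_q$ at its deadline and be one of at most $2m_q$ owners. By (a), it would get at least
\[
\frac{2R\sqrt{p_q}-m}{2m_q}-1\ge p_q-\frac{\sqrt{p_q}}4-1\ge\frac{p_q}2 .
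\]
So every player of cohort $q$ has $P_i\ge p_q/(2\rho)\ge8$. By (b), every player owns a site, and therefore no cell is seeded.

\emph{Owned sites have enough demand.} Let $g$ be an owned site of the original market with delay $q$. Its owners belong to cohorts $q,\dots,T$. By (c) and \eqref{eq:round},
\[
D(g,W)\ge\frac{p_q}{2\rho}-2\ge\frac{p_q}{4\rho}\ge\kappa_g .
\]

\emph{Unowned sites have little demand.} The owned sites of delay at most $q$ have at most $4R\sqrt{p_q}+N$ users in total. By (c), some player of cohort $q$ has $P_i\le4p_q+3\le5p_q$. Let $g$ be an unowned site of delay $q$. This player can become the only owner of $g$, and afterwards no site outside $W\cup\{g\}$ is owned. By (a), $D(g,W)-1\le5\rho p_q$. Hence
\[
D(g,W)\le6\rho p_q<96\rho^2\kappa_g .
\]

The owned sites of the original market thus form a $96\rho^2$-stable set, a contradiction.
\end{proof}

\subsection{With Simultaneous Seeding}

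\begin{proposition}
\label{prop:original}
For every $1\le\rho<3$, there is an NIG in the sense of \cite{JGD}, with unit budgets and $T=1$, that has no $\rho$-equilibrium.
\end{proposition}

\begin{proof}
Fix $\rho<\rho'<3$. By Proposition~\ref{prop:equal}, there is a market with common price $t$ and no $\rho'$-stable set. Its \emph{$j$th multiple} has $j$ copies of each voter and price $jt$, and it has no $\rho'$-stable set either. For a large integer $L$, take the disjoint union of the multiples $j=1,\dots,L$, and let $N\ge L$ be its number of voters. Take $m=N+1$ players and one reservoir with $mL$ voters, and give every site delay $1$.

Suppose that $s$ is a $\rho$-equilibrium, and let $\theta=\min_iP_i$. Lemma~\ref{lem:network}(d) gives $\theta\le L+1$. The reservoir is owned, since otherwise (a) shows that a poorest player could get at least $m(L-1)-1>3(L+1)$ there. Also by (a), any player can get at least $L-2$ by seeding the reservoir. So $\theta\ge(L-2)/3>3$, and by (b) every player owns a site.

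By (c), every owned site has demand at least $\theta-2$. Applying (a) to a deviation of a poorest player shows that every unowned site has demand at most $\rho\theta+1$. Put $j=\lfloor(\theta-2)/t\rfloor$. If $L$ is large enough in terms of $t$, $\rho$, and $\rho'$, then $1\le j\le L$ and
\[
\rho\theta+1\le\rho(jt+t+2)+1\le\rho'jt .
\]
The owned sites of the $j$th multiple then form a $\rho'$-stable set, a contradiction.
\end{proof}

Loops are not needed in Proposition~\ref{prop:original}. When $T=1$, the edges entering site nodes and idle nodes do not affect any audience, so those edges may be chosen freely.

\section{Computational Properties of Stability}
\label{sec:comp}
Bir\'o, Fleiner, Irving, and Manlove \cite{Biro} showed that deciding whether a stable matching exists under lower quotas is $\np$-complete. The market of Proposition~\ref{prop:lower} gives hardness with a polylogarithmic gap. By Proposition~\ref{prop:upper}, no gap of order larger than $\log^2N$ is possible.

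\begin{proposition}
\label{prop:hard}
For every fixed $0<\delta<1/4$, it is $\np$-hard to distinguish markets with $N$ voters that have a $1$-stable set from those that have no $(\log N)^{1/4-\delta}$-stable set.
\end{proposition}

\begin{proof}
We reduce from \textsc{3-Sat}. Given a formula with $a$ clauses, where $a$ is large, put $\rho=\lceil(\log a)^{1/4-\delta/2}\rceil$. For each clause take a copy of the market of Proposition~\ref{prop:lower}, which has size $a^{o(1)}$. Let $F$ be the total number of fans on the spines of the roots of these copies.

For each variable $x$, add sites $x$ and $\neg x$ of price $2F+2$. Add $F+1$ voters with list $(x,\neg x)$ and $F+1$ voters with list $(\neg x,x)$. In the copy belonging to a clause, put that clause's literals at the front of the lists of the fans on the spine of the root. The construction takes polynomial time, and $\rho\ge(\log N)^{1/4-\delta}$ for large $a$.

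Given a satisfying assignment, open the true literals and all keepers. Every captive uses its keeper, and every other fan uses a literal. A switch of size $\mu$ then has demand $3\rho\mu$, which is below its price, and its keeper has demand above its price. A true literal has demand at least $2F+2$, and a false literal has demand at most $2F+1$. This set is $1$-stable.

Conversely, let $W$ be $\rho$-stable. If $x$ and $\neg x$ were both open, each would have demand at most $2F+1$, so the open literals are consistent. If some clause had no open literal, then $W$ would restrict to a $\rho$-stable set of that clause's copy, contrary to Proposition~\ref{prop:lower}. Hence the formula is satisfiable.
\end{proof}

\section{Discussion and Future Work}
\label{sec:con}
Johnson, George, and D'Souza \cite{JGD} suggested timing as a way to bring their game closer to political and advertising campaigns. Proposition~\ref{prop:timed} shows that when campaigns become available at different dates, even a coarse pure equilibrium can fail to exist. A constant-factor existence theorem for that setting must restrict the networks, the parameters, or the players. Our networks are directed, have widely varying weights, and use small $\varepsilon$ and $\alpha$ close to one. Every player has a single seed.

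Exact pure equilibria are known to fail in related models, including Voronoi games on graphs \cite{Durr}, their temporal versions \cite{Boehmer}, and Voronoi games in which players have different sets of locations \cite{Boppana}. Bhaskar and Pyne \cite{Bhaskar} bound the additive error of approximate equilibria on the line. The work closest to Section~\ref{sec:stable} is that of Fish, Gonczarowski, and Hart \cite{FGH}, who treat equal prices. They use a Condorcet cycle to obtain a lower bound of $2$, improve it to $23/11$, and ask for the true ratio. Fish \cite{Fish} reports a lower bound of $8/3$ and an upper bound of about half the number of sites. Proposition~\ref{prop:equal} raises the lower bound to $3$. Proposition~\ref{prop:upper} is a short consequence of the committee theorem of \cite{JMW}, included to show that Proposition~\ref{prop:lower} has the right kind of growth. Accumulating one unit of demand at each scale is an idea familiar from the cup game of Dietz and Sleator \cite{Dietz}. There an adversary reacts to each move. Here the triggers make one fixed instance react to every set of open sites.

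Three questions remain open. The first is the exponent in Corollary~\ref{cor:order}, which lies between $1/4$ and $2$. The second is the exact rate of growth for the timed game, since our upper bound is proved only for markets. The third is whether a constant factor suffices at equal prices, and in the simultaneous game with unit budgets. By Proposition~\ref{prop:lower}, a proof of such a bound for markets cannot work for arbitrary prices, although the committee theorem of \cite{JMW} does.

\end{document}
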